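# Inductive Bias of Weight Normalization: A Short Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorems of Morwani and Ramaswamy on standard weight normalization (SWN) and exponential weight normalization (EWN). When the gradient converges in direction, these theorems describe the directions and relative norms of the weight vectors that grow without bound. One argument covers SWN and EWN, under both gradient flow and gradient descent. An exact rescaling removes the projection from the update of the direction vector, and a reciprocal removes the norm from the EWN update of the scale. What remains is the fact that weighted averages preserve limits. The proof uses neither homogeneity nor the form of the loss. It also gives a sharper conclusion: of the three limits $0$, $\infty$ and $1/c$ that the original theorem allows for a ratio of EWN norms, only $1/c$ occurs.

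## 1 Introduction

A network that can fit its training data in many ways leaves the choice among them to the optimizer. This choice, the inductive bias of the optimizer, depends on how the weights are parameterized. Weight normalization is a simple example, in which the scale and the direction of each neuron are trained as separate parameters.

Morwani and Ramaswamy (2022), abbreviated MR below, showed that even the parameterization of the scale matters. Consider neurons whose norms diverge and whose share of the gradient does not vanish. Their weights align with their negative gradients. Under SWN, their norms become proportional to their gradient norms. Under EWN, a ratio of two such norms either degenerates or obeys the inverse proportion.

MR prove the alignment theorem and the norm theorem in four cases each (their Appendices C and D). Alignment comes from showing that an angle enters a small interval and cannot leave it. For gradient descent, this takes estimates on the growth of the direction parameter and two lemmas on divergent series. The EWN norm theorem then takes an instability analysis of the ratio of norms. We show that changes of variables make these arguments unnecessary.

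**Our Contributions.**

- We prove both theorems, in all four cases, from a single averaging lemma whose proof is one inequality. The argument is self-contained (Appendices A, B and D).
- We show that the EWN ratio always obeys the inverse proportion under the hypotheses of MR.
- We deduce how sparsity arises in EWN. A neuron with a nonvanishing share of the gradient can become negligible next to another such neuron of diverging norm only by staying bounded.

## 2 Related Work

We know of no proof of the two theorems other than that of MR. Our ingredients have precedents in work on inductive bias and in work on normalization.

### 2.1 Inductive Bias

Soudry et al. (2018) identified the maximum margin direction as the limit of gradient descent for separable logistic regression. Gunasekar et al. (2018) and Nacson et al. (2019) studied linear networks, and used the Stolz–Cesàro theorem to pass from the direction of the updates to the direction of the iterates. Our averaging lemma is a form of that classical theorem, and we use it for the same purpose. Ji and Telgarsky (2020) proved directional convergence and alignment for gradient flow on unnormalized homogeneous networks, under definability and regularity conditions. Like MR, we take directional convergence of the gradient as a hypothesis.

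### 2.2 Normalization

Salimans and Kingma (2016) proposed both parameterizations and observed that the norm of the direction parameter never decreases.

For gradient flow, the rescaling that we use is known. For EWN it is Theorem 1 of MR. For SWN it is the exponential factor in the invariant of Wu et al. (2020). Vega et al. (2026) treat both schemes as time-warped mirror flows, and study convergence to finite minimizers of convex losses. We use an integrating factor that is exact in discrete time as well.

Reciprocals of EWN weights appear in the analysis by MR of a linear model with one data point (their Section 4.3). We apply that substitution to general networks and to gradient descent.

## 3 Problem Setup

The parameter vector $\mathbf w$ consists of blocks $\mathbf w_u$, one for the incoming weights of each node $u$. The training loss is $\mathcal L(\mathbf w)$, and we write $\mathbf g_u=-\nabla_{\mathbf w_u}\mathcal L$. Both normalizations set

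$$
\mathbf w_u=\gamma_u\boldsymbol\theta_u,\qquad \boldsymbol\theta_u=\frac{\mathbf v_u}{\|\mathbf v_u\|},\qquad \mathbf v_u(0)\ne\mathbf 0 .
$$

SWN trains $(\gamma_u,\mathbf v_u)$. EWN sets $\gamma_u=e^{\alpha_u}$ and trains $(\alpha_u,\mathbf v_u)$. The learning rate is $\eta(t)\ge0$.

We use one notation for continuous and discrete time.

- For gradient flow, $Df=df/dt$ and $\int_a^b f$ is the usual integral. Here $\eta$ is locally integrable and trajectories are locally absolutely continuous.
- For gradient descent, $Df(t)=f(t+1)-f(t)$ and $\int_a^b f=\sum_{t=a}^{b-1}f(t)$.

In both cases $\int_a^b Df=f(b)-f(a)$, and the training equations are

$$
\text{SWN: } D\gamma_u=\eta\,\boldsymbol\theta_u^\top\mathbf g_u,
\qquad\qquad
\text{EWN: } D\alpha_u=\eta\gamma_u\,\boldsymbol\theta_u^\top\mathbf g_u,
\tag{1}
$$

$$
\text{SWN and EWN: } D\mathbf v_u=\frac{\eta\gamma_u}{\|\mathbf v_u\|}\left(I-\boldsymbol\theta_u\boldsymbol\theta_u^\top\right)\mathbf g_u .
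\tag{2}
$$

Since $D\mathbf v_u$ is orthogonal to $\mathbf v_u$, the norm $\|\mathbf v_u\|$ is constant for the flow and nondecreasing for descent.

## 4 Inductive Bias of Weight Normalization

We state the results here and give their complete proofs in the appendices. All limits are as $t\to\infty$.

### 4.1 Assumptions

We assume that $\mathcal L$ is continuously differentiable and that the trajectory satisfies the following.

**(H1)** The vector $-\nabla_{\mathbf w}\mathcal L/\|\nabla_{\mathbf w}\mathcal L\|$ is defined for large $t$ and converges to a limit $\widetilde{\mathbf g}$, with blocks $\widetilde{\mathbf g}_u$.

**(H2)** For gradient descent only: $\eta\|\mathbf w_u\|\|\mathbf g_u\|\to0$ for every node $u$.

In the labels of MR, (H1) is (A2) or (B2), and (H2) is (B3). We do not need their other assumptions, which concern homogeneity, the form of the loss and its smallness. Our results therefore cover both their exponential loss and their cross-entropy settings.

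### 4.2 Asymptotic relations between weights and gradients

The first result is the alignment theorem of MR.

**Theorem 1.** *Assume (H1) and (H2). Let $u$ be a node with $\widetilde{\mathbf g}_u\neq\mathbf 0$ and $\|\mathbf w_u\|\to\infty$. Then, for SWN and EWN, under gradient flow and gradient descent,*

$$
\frac{\mathbf w_u}{\|\mathbf w_u\|}\to\frac{\widetilde{\mathbf g}_u}{\|\widetilde{\mathbf g}_u\|}.
$$

The second is their main theorem, which separates the two normalizations.

**Theorem 2.** *Assume (H1) and (H2). Let $u,s$ be nodes with $\widetilde{\mathbf g}_u,\widetilde{\mathbf g}_s\ne\mathbf 0$ and $\|\mathbf w_u\|,\|\mathbf w_s\|\to\infty$. Put $c=\|\widetilde{\mathbf g}_u\|/\|\widetilde{\mathbf g}_s\|$. Then, under gradient flow and gradient descent,*

*(i) for SWN, $\|\mathbf w_u\|/\|\mathbf w_s\|\to c$;*

*(ii) for EWN, $\|\mathbf w_u\|/\|\mathbf w_s\|\to 1/c$.*

In part (ii), MR conclude that the limit belongs to $\{0,\infty,1/c\}$. Theorem 2 implies their statement and excludes the first two values.

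### 4.3 Sparsity Inductive Bias for Exponential Weight Normalization

MR relate the sparsity of EWN to the limits $0$ and $\infty$. These limits can occur only outside the hypotheses of Theorem 2, and the same proof shows how.

**Proposition 3.** *Assume (H1) and (H2) for EWN. Let $u$ be a node with $\widetilde{\mathbf g}_u\ne\mathbf 0$ and $\|\mathbf w_u\|\to\infty$. Then every node $s$ satisfies exactly one of the following:*

*(i) $\|\mathbf w_s\|$ has a finite positive limit, so that $\|\mathbf w_u\|/\|\mathbf w_s\|\to\infty$;*

*(ii) $\|\mathbf w_s\|\to\infty$ and $\|\mathbf w_u\|/\|\mathbf w_s\|\to\|\widetilde{\mathbf g}_s\|/\|\widetilde{\mathbf g}_u\|$.*

Both alternatives occur in the linear example of MR, which has weights $w_i=e^{\alpha_i}$ and one positively labelled data point $\mathbf x$ with positive entries. There, the coordinates that maximize $w_i(0)x_i$ diverge and the others converge.

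## 5 Proof Sketch

The idea is easiest to see for gradient flow with $\|\mathbf v_u\|=1$ and $\gamma_u>0$. Put $\mathbf z=e^{\alpha_u}\mathbf v_u$ for EWN and $\mathbf z=e^{\gamma_u^2/2}\mathbf v_u$ for SWN. In both cases, (1) and (2) give

$$
\frac{d\mathbf z}{dt}=\eta\gamma_u\|\mathbf z\|\,\mathbf g_u .
$$

Thus $\mathbf z$ goes to infinity by accumulating vectors whose directions converge. It inherits their limiting direction, and so does $\mathbf w_u$.

Once the weights are aligned, $\boldsymbol\theta_u^\top\mathbf g_u\sim\|\mathbf g_u\|$. Equation (1) gives

$$
\text{SWN: }\gamma_u(t)=\gamma_u(0)+\int_0^t\eta\,\boldsymbol\theta_u^\top\mathbf g_u,
\qquad
\text{EWN: }\frac1{\gamma_u(t)}=\int_t^\infty\eta\,\boldsymbol\theta_u^\top\mathbf g_u .
$$

So the norms are proportional to the gradient norms for SWN, and their reciprocals are for EWN.

For gradient descent, a product replaces the exponential factor in $\mathbf z$, and it is no longer evident that $\mathbf z$ goes to infinity. However, if its path had finite length, it would end at the origin. Then $\mathbf z$ would eventually point against $\mathbf g_u$, and $\|\mathbf w_u\|$ would stop growing.

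## 6 Conclusion

The alignment and norm theorems for weight normalization follow from averaging, applied first to a rescaled direction vector and then to the scale or its reciprocal. The argument treats continuous and discrete time together and determines the EWN limit exactly.

Directional convergence of the gradient remains an assumption, as it is in MR, and we have not revisited their convergence rates. In view of Proposition 3, a natural next question is which EWN neurons stay bounded for a given dataset and initialization.

## Appendix A. Proof of Theorem 1

**Theorem (restated).** *Under (H1) and (H2), if $\widetilde{\mathbf g}_u\ne\mathbf 0$ and $\|\mathbf w_u\|\to\infty$, then $\mathbf w_u/\|\mathbf w_u\|\to\widetilde{\mathbf g}_u/\|\widetilde{\mathbf g}_u\|$.*

Our only tool is the following lemma, proved in Appendix D.

**Lemma 4 (Averaging).** *Suppose that $D\mathbf x=p\,\mathbf y$ for $t\ge T$, where $p\ge0$ is a locally integrable scalar and $\mathbf y\to\boldsymbol\ell\in\mathbb R^d$.*

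*(i) If $\int_T^\infty p=\infty$, then $\mathbf x(t)=(\boldsymbol\ell+o(1))\int_T^t p$.*

*(ii) If $\int_T^\infty p<\infty$, then $\mathbf x$ has a finite limit $\mathbf x_\infty$, and $\mathbf x(t)=\mathbf x_\infty-(\boldsymbol\ell+o(1))\int_t^\infty p$.*

*Proof of Theorem 1.* We omit the index $u$. Choose $T$ such that, for $t\ge T$, we have $\mathbf g\ne\mathbf 0$, $|\gamma|\ge1$ and, for descent, $\eta|\gamma|\|\mathbf g\|<\min\{1,\|\mathbf v(0)\|^2\}$.

For SWN, the sign of $\gamma$ is constant from time $T$ on. This follows from continuity for the flow, and from $|D\gamma|<1$ for descent. Replacing $(\gamma,\mathbf v)$ by $(-\gamma,-\mathbf v)$ preserves $\mathbf w$ and the SWN equations. We may therefore assume in all cases that $\gamma=\|\mathbf w\|\ge1$ and $\boldsymbol\theta=\mathbf w/\|\mathbf w\|$.

Define

$$
\mathbf n=\frac{\mathbf g}{\|\mathbf g\|},\qquad
h=\frac{\eta\gamma\|\mathbf g\|}{\|\mathbf v\|^2},\qquad
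b=h\,\boldsymbol\theta^\top\mathbf n .
$$

By (H1), $\mathbf n\to\widetilde{\mathbf n}:=\widetilde{\mathbf g}_u/\|\widetilde{\mathbf g}_u\|$. For descent, $|b|\le h<1$ by the choice of $T$. Equation (2) gives

$$
D\mathbf v=h\|\mathbf v\|\,\mathbf n-b\,\mathbf v,
\qquad
\|D\mathbf v\|\le h\|\mathbf v\| .
\tag{3}
$$

**Step 1: $\int_T^\infty h=\infty$.** Suppose not. By (3), $\|\mathbf v(t)\|\le\|\mathbf v(T)\|\exp\int_T^t h$ is bounded, so $\int_T^\infty h\|\mathbf v\|^2<\infty$. By (1), the quantity $h\|\mathbf v\|^2=\eta\gamma\|\mathbf g\|$ bounds $|D\gamma|$ for SWN and $|D\alpha|$ for EWN. Hence $\gamma$ is bounded, a contradiction.

**Step 2: remove the term $b\,\mathbf v$.** Put $\mathbf z=m\mathbf v$, where

$$
m(t)=\exp\int_T^t b\quad\text{(flow)},
\qquad\qquad
m(t)=\prod_{j=T}^{t-1}\frac1{1-b(j)}\quad\text{(descent)}.
$$

Since $m>0$, we have $\mathbf z\neq\mathbf 0$ and $\mathbf z/\|\mathbf z\|=\boldsymbol\theta$. For the flow, apply the product rule to $m\mathbf v$ and use (3). For descent, multiply $\mathbf v(t+1)=(1-b)\mathbf v+h\|\mathbf v\|\mathbf n$ by $m(t+1)=m/(1-b)$. This gives the exact identity

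$$
D\mathbf z=k\|\mathbf z\|\,\mathbf n,
\qquad\text{where } k=h\ \text{ (flow)},\qquad k=\frac h{1-b}\ \text{ (descent)}.
\tag{4}
$$

In both cases $k\ge h/2$, so $\int_T^\infty k=\infty$.

**Step 3: average.** Apply Lemma 4 to (4), with $p=k\|\mathbf z\|$ and $\mathbf y=\mathbf n$. If $\int_T^\infty p=\infty$, part (i) gives $\boldsymbol\theta\to\widetilde{\mathbf n}$, as required.

Otherwise $\mathbf z$ converges, by part (ii). Its limit is $\mathbf 0$, because $\int_T^\infty k\|\mathbf z\|<\infty$ while $\int_T^\infty k=\infty$. Part (ii) then gives $\boldsymbol\theta\to-\widetilde{\mathbf n}$, so $\boldsymbol\theta^\top\mathbf g<0$ for large $t$. By (1), $\gamma$ is eventually nonincreasing, which contradicts $\gamma\to\infty$. ∎

## Appendix B. Proof of Theorem 2

**Theorem (restated).** *Under (H1) and (H2), let $\widetilde{\mathbf g}_u,\widetilde{\mathbf g}_s\ne\mathbf 0$, $\|\mathbf w_u\|,\|\mathbf w_s\|\to\infty$ and $c=\|\widetilde{\mathbf g}_u\|/\|\widetilde{\mathbf g}_s\|$. Then $\|\mathbf w_u\|/\|\mathbf w_s\|$ tends to $c$ for SWN and to $1/c$ for EWN.*

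*Proof.* Let $j\in\{u,s\}$. As in Appendix A, we may assume that $\gamma_j=\|\mathbf w_j\|$ and $\mathbf g_j\ne\mathbf 0$ from some time $T$ on. Put

$$
p=\eta\|\nabla_{\mathbf w}\mathcal L\|,
\qquad
y_j=\frac{\boldsymbol\theta_j^\top\mathbf g_j}{\|\nabla_{\mathbf w}\mathcal L\|}.
$$

The weight $p$ is the same for both nodes. By (H1) and Theorem 1, $y_j\to\|\widetilde{\mathbf g}_j\|>0$.

**Exponential Weight Normalization.** Since $1/\gamma_j=e^{-\alpha_j}$, equation (1) gives

$$
D(1/\gamma_j)=-p\,y_j\,\phi_j,
\qquad\text{where } \phi_j=1\ \text{ (flow)},\qquad
\phi_j=\frac{1-e^{-D\alpha_j}}{D\alpha_j}\ \text{ (descent)}.
\tag{5}
$$

The last quotient is read as $1$ when $D\alpha_j=0$. For descent, (H2) gives $D\alpha_j\to0$, so $\phi_j\to1$.

We must have $\int_T^\infty p<\infty$, since otherwise Lemma 4(i) would make $1/\gamma_j$ negative. As $1/\gamma_j\to0$, Lemma 4(ii) gives

$$
\frac1{\gamma_j(t)}=\bigl(\|\widetilde{\mathbf g}_j\|+o(1)\bigr)\int_t^\infty p .
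\tag{6}
$$

The integral is nonzero because the left side is. Dividing the case $j=s$ by the case $j=u$ gives $\gamma_u/\gamma_s\to1/c$.

**Standard Weight Normalization.** Equation (1) reads $D\gamma_j=p\,y_j$. We must have $\int_T^\infty p=\infty$, since otherwise $\gamma_j$ would converge. Lemma 4(i) gives

$$
\gamma_j(t)=\bigl(\|\widetilde{\mathbf g}_j\|+o(1)\bigr)\int_T^t p ,
$$

and hence $\gamma_u/\gamma_s\to c$. ∎

## Appendix C. Proof of Proposition 3

*Proof.* We keep the notation of Appendix B. The argument there, applied to $u$ alone, gives $\int_T^\infty p<\infty$ and (6) for $j=u$. Identity (5) holds for every node $s$, with $|y_s|\le1$ and $\phi_s\to1$. Therefore $1/\gamma_s$ has a finite limit. If this limit is positive, alternative (i) holds.

If it is zero, then $\gamma_s\to\infty$. Moreover $y_s\to\|\widetilde{\mathbf g}_s\|$, by Theorem 1 when $\widetilde{\mathbf g}_s\ne\mathbf 0$ and by (H1) alone when $\widetilde{\mathbf g}_s=\mathbf 0$. Lemma 4(ii) now gives (6) for $j=s$. Dividing by the case $j=u$ gives alternative (ii). ∎

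## Appendix D. Lemma Proof

*Proof of Lemma 4.* Let $\epsilon(a)=\sup_{t\ge a}\|\mathbf y(t)-\boldsymbol\ell\|$, which tends to $0$ as $a\to\infty$. For large $a$ and all $t\ge a$,

$$
\left\|\mathbf x(t)-\mathbf x(a)-\boldsymbol\ell\int_a^t p\right\|
=\left\|\int_a^t p\,(\mathbf y-\boldsymbol\ell)\right\|
\le\epsilon(a)\int_a^t p .
$$

For (i), divide by $\int_T^t p$, let $t\to\infty$, and then let $a\to\infty$. For (ii), the inequality shows that $\mathbf x$ is Cauchy, and letting $t\to\infty$ gives the stated formula at time $a$. ∎
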